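\documentclass{elsarticle}
\usepackage{amsmath,amssymb,latexsym,hyperref}

\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Nh}{\hat N}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\begin{frontmatter}

\title{On testing substitutability with few queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The algorithms in~\cite{HIK}, \cite{ABH} and~\cite{CM} decide whether a strict preference list of length $N$ over a universe $U$ is substitutable. The last one tabulates the choice function on about $|U|\cdot N$ sets. We ask how far this number can be lowered if a list has to be rejected only when every repair affects the choice of more than a fifth of its members. An algorithm may evaluate the choice function and draw uniformly random members, but it cannot address members by position. In this note we show that, for every $\delta>0$, such an algorithm needs $N^{1/4-\delta}$ queries. This holds for adaptive algorithms with two-sided error, and for coherent and complete lists over a universe of size polylogarithmic in $N$. We also show that $O(|U|^{7/3}\cdot N^{1/3})$ queries suffice for all coherent lists. The exact exponent remains open.
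\end{abstract}

\end{frontmatter}

Let $U$ be a finite set of alternatives, and call its subsets \emph{menus}. A \emph{preference list} $\Y$ is a sequence of $N$ distinct subsets of $U$, its \emph{members}, that ends with the empty set. Its \emph{choice function} $f=f_\Y$ selects from a menu $A$ the earliest member contained in $A$. Directly from this definition,
\[ (\mathit{outcast})\qquad f(A)\subseteq B\subseteq A \quad\text{implies}\quad f(B)=f(A). \]
A \emph{violation} is a pair of menus $A\subseteq B$ with $f(B)\cap A\not\subseteq f(A)$. A list is \emph{substitutable} if it has no violation. We write $A+x$ for $A\cup\{x\}$ and $A-x$ for $A-\{x\}$.

As in Croitoru and Mehlhorn~\cite{CM}, a list is \emph{coherent} if no member is contained in a later one, and \emph{complete} if all subsets of members are members. Deleting the members that are never chosen makes a list coherent, and we consider coherent lists only. Then $f(X)=X$ for each member $X$. If $U$ is linearly ordered, we call a list \emph{lexicographic} if $X$ precedes $Y$ whenever the first alternative in which they differ belongs to $X$. Such a list is coherent. If it is also complete, then $f(A)$ is found greedily: go through $A$ in order, and keep each element that forms a member together with those already kept.

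A \emph{query} either asks for $f(A)$, for any menu $A$, or asks for a uniformly random member. Hatfield, Immorlica and Kominers~\cite{HIK} showed that an exact test needs exponentially many (in $|U|$) queries of the first kind. Random members do not change this. For example, let $|U|=3r$, and let $w,y$ be the last two alternatives, in this order. The lexicographic list of all sets of size at most $r$ is substitutable. Insert $S+y$, where $S$ is a random $r$-subset of $U-w-y$. Now $y$ is chosen from $S+w+y$, but is no longer chosen when an element of $S$ is withdrawn. Only menus that begin with $S$ are affected, and there are $\Omega(N)$ candidates for $S$. So an exact test needs $\Omega(N)$ queries.

In this example a single member is at fault. We therefore relax the problem. A list $\Y$ is \emph{$\eps$-close} if there are a substitutable list $\Y'$ and a set $\mathcal E$ of at most $\eps N$ members of $\Y$ such that
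\[ f_{\Y'}(A)=f_\Y(A)\qquad\text{for every menu $A$ with } f_\Y(A)\notin\mathcal E . \]
Otherwise $\Y$ is \emph{$\eps$-far}. An \emph{$\eps$-tester} is given $U$ and a number $\Nh$ with $N\le\Nh\le 3N$, and makes queries adaptively. It must accept substitutable lists and reject $\eps$-far lists, each with probability at least $2/3$.

We first show that a $\frac15$-tester needs almost $N^{1/4}$ queries. The idea is the following. We take $M$ random \emph{haystacks}, each consisting of $s$ out of $n$ alternatives, and plant a small \emph{target} in each of them. A special alternative $y$ is rejected in the presence of a target, unless a key for the surrounding haystack is present too. All sets of at most $r$ alternatives are members, so menus of this size reveal nothing, and $N$ is about $n^r$. Moreover, a haystack is switched off once $r/2$ elements of its target have been chosen. To connect a target with its haystack, a tester can wait until it has sampled both, or guess $r/2$ elements of the target from the haystack, or guess $r/2$ further elements of the haystack from the target. This takes about $\sqrt M$, $s^{r/2}$ and $(n/s)^{r/2}$ queries, respectively. For $n\approx s^2$ and $M\approx s^r$, all three numbers are about $N^{1/4}$.

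Fix an even integer $k\ge10$. Let $r$ be a large power of two; asymptotic notation refers to $r\to\infty$. Put
\[ \lambda=r^r,\quad s=r^k,\quad n=r^{2k+1},\quad \rho=s/n,\quad M=\lambda^k, \]
\[ m=(k+2)\,r\log_2 r,\quad \ell=(2k+1)\,r . \]
Then $\rho^r=\lambda^{-k-1}$, $2^m=\lambda^{k+2}$, $\ell=o(m)$, $m<r^2$ and $2^{O(r)}=\lambda^{o(1)}$. The universe consists of blocks $K$, $V$, $D$, $\{y\}$, in this order, with $|K|=|V|=n$ and $|D|=r$. Let $W=K\cup V$.

Independently for $i=1,\dots,M$, choose a \emph{key} $K_i\subseteq K$ of size $m$ and, independently of it, a haystack $H_i\subseteq V$ of size $s$, both uniformly at random. The target $T_i$ is a uniformly random $m$-subset of $V$ in an \emph{independent instance}, and of $H_i$ in a \emph{planted instance}. Each index $i$ has two \emph{cells}, which may be active at a set $I\subseteq W$.
\begin{itemize}
\item The \emph{upper cell} has \emph{body} $K_i\cup H_i$ and \emph{kernel} $K_i$. It \emph{admits} all alternatives in $U-H_i$. In an independent instance it is \emph{active at $I$} if its body contains $I$. In a planted instance we require in addition that $|I\cap T_i|<r/2$.
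\item The \emph{lower cell} has body and kernel $T_i$. It admits all alternatives in $U-y$. It is active at $I$ if its body contains $I$.
\end{itemize}
A cell that is active at $I$ is active at all subsets of $I$. A single body has the same distribution in both kinds of instances, and
\begin{equation}\label{eq:rho}
\text{it contains a given $j$-subset of $W$ with probability at most $\rho^j$.}
\end{equation}

To \emph{scan} a menu, go through its elements in order, and let $I$ be the set of elements of $W$ accepted so far. The current element is accepted if $|I|<r$ or if it is admitted by some cell that is active at $I$. The list of the instance consists, in lexicographic order, of the sets whose scan accepts all their elements.

\begin{lemma}\label{lem:scan}
The list of an instance is coherent and complete, and $f(A)$ is the set accepted by the scan of $A$. The list of an independent instance is substitutable.
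\end{lemma}
\pf The condition for acceptance stays true when $I$ shrinks. So the list is complete, and the scan is the greedy computation of $f$.

Consider an independent instance and an element $x$ of a menu $A$. Let $P$ be the set of elements of $A\cap W$ that precede $x$, and let $I=P\cap f(A)$. Clearly $|I|<r$ if and only if $|P|<r$. A body that contains $P$ contains $I$. If the body of a cell does not contain $P$, let $w$ be the first element of $P$ outside it. The cell is active when $w$ is scanned and admits $w$. Hence $w\in I$, and the body does not contain $I$. Thus $x\in f(A)$ if and only if $|P|<r$ or $x$ is admitted by a cell whose body contains $P$. This stays true when elements other than $x$ are removed from $A$. \eop

An instance is \emph{separated} if the bodies of any two cells share at most $\ell$ elements, except for the two cells of one index in a planted instance. By~\eqref{eq:rho}, this fails with probability at most $4M^2(2s\rho)^\ell=4M^2(2/r)^\ell=o(1)$. The excepted cells are never both active at a set of $r$ or more elements.

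We encode members by \emph{tickets}, which will serve both for counting and for sampling. A ticket consists of a head and a tail. The tail is an element of $W$ or a subset of $D+y$. The head is
\begin{enumerate}
\item a set of at most $r$ elements of $W$, or
\item the name of a cell and $m$ bits, which select a subset of its kernel, or
\item the names of two cells, $\ell$ bits, which select a subset of the intersection of their bodies, and one further element of $W$.
\end{enumerate}
A ticket describes the union of what its head and tail specify. (A ticket of the third kind is void if the intersection has more than $\ell$ elements, or if a bit selects a nonexistent element.) Let $\Nh$ be the number of tickets, void ones included. It does not depend on the instance, and
\[ \Nh=\bigl(\lambda^{2k+1+o(1)}+2M2^m+4M^2\,2^\ell\,2n\bigr)\bigl(2n+2^{r+1}\bigr)=(4+o(1))\,M\,2^{m+r}. \]
In particular $\Nh=\lambda^{2k+2+o(1)}$.

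\begin{lemma}\label{lem:ticket}
In a separated instance, every member is described by a ticket. Hence $N\le\Nh$, and no member has more than $r^2$ elements in $W$.
\end{lemma}
\pf If a member $X$ is a nonempty subset of $W$, its last element is the tail. Otherwise the tail is $X-W$. Let $J\subseteq W$ be the rest of $X$. If $|J|\le r$, we use a head of the first kind.

Otherwise let $w$ be the last element of $J$. Since the scan of $X$ accepts an element after $J$, some cell $c$ is active at $J$, and hence at $J-w$. If at least two cells are active at $J-w$, the first two of them (by name) and $w$ give a head of the third kind. If $c$ is the only one, then $c$ admits $w$. For an upper cell this means $w\in K_i$, and then $J\subseteq K_i$, because $K$ precedes $V$. For a lower cell $J\subseteq T_i$. So $c$ gives a head of the second kind. \eop

We call the ticket constructed in this proof the \emph{proper ticket} of $X$.

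\begin{lemma}\label{lem:far}
A separated instance has $\Nh\le3N$. If it is planted, its list is $\frac15$-far.
\end{lemma}
\pf Call a subset of a kernel \emph{large} if it has more than $\ell$ elements. Each kernel has $(1-o(1))2^m$ large subsets, and at each of them only the cell of that kernel is active. The unions of a large subset of a key with a subset of $D+y$ are $(2-o(1))M2^{m+r}$ distinct members. This proves the first claim.

In a planted instance, fix for each $i$ a bijection between the large sets $S\subseteq K_i$ and the large sets $T\subseteq T_i$. For corresponding $S,T$ and any $E\subseteq D$ we have
\[ f(S\cup T\cup E+y)=S\cup E+y\qquad\text{and}\qquad f(T\cup E+y)=T\cup E . \]
Indeed, after $S$ only the upper cell of $i$ is active, and it admits $E+y$ but no element of $T\subseteq H_i$. In the second scan, after $T$ only the lower cell of $i$ is active, and it admits $E$ but not $y$. The two menus form a violation. So the set $\mathcal E$ in the definition of closeness must contain $S\cup E+y$ or $T\cup E$. These pairs of members are disjoint, and their number is $(1-o(1))M2^{m+r}>\Nh/5\ge N/5$. \eop

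It remains to show that the two kinds of instances look alike. We do so for two operations that disclose whole cells. A \emph{draw} returns the name and body of a uniformly random cell. A \emph{probe} specifies a set $I\subseteq W$ with $r\le|I|\le r^2$, and returns the names and bodies of all cells active at $I$. Let $t=\lambda^{k/2-3}$.

\begin{lemma}\label{lem:alike}
Consider an algorithm that makes at most $t$ draws and $t$ probes. If it accepts a random independent instance with probability $\pi$, then it accepts a random planted instance with probability at least $\pi-o(1)$.
\end{lemma}
\pf We may assume that the algorithm is deterministic and starts with $t$ draws. A cell is \emph{seen} if some draw or probe returns it. For an $r$-set $S\subseteq W$ and a target $T$, put $\xi(S,T)=\rho^{r/2-|S\cap T|}$ if $|S\cap T|<r/2$, and $\xi(S,T)=0$ otherwise. A transcript of a run on an independent instance is \emph{typical} if
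\begin{enumerate}
\item[(a)] every lower cell that is seen was drawn, and no index has both cells seen;
\item[(b)] no probe returns more than $2k+1$ upper cells;
\item[(c)] for every $r$-set $S\subseteq W$, the sum of $\xi(S,T_i)$ over the distinct drawn lower cells is at most $k$.
\end{enumerate}

We first show that an independent instance yields a typical transcript with probability $1-o(1)$. Both cells of some index are drawn with probability at most $t^2/M=o(1)$. Fix drawn names for which this does not happen. Run the algorithm after deleting all undrawn lower cells and the upper partners of all drawn lower cells. The probes of this run are independent of the deleted bodies. So the probability that one of them lies in a deleted body is at most
\[ t\,\bigl(M(m/n)^r+t\rho^r\bigr)\le\lambda^{-k/2-2}+\lambda^{-7}. \]
If none does, the true run is the same and satisfies (a).

The probability that some $r$-set lies in $2k+2$ upper bodies is at most $(2n)^r(M\rho^r)^{2k+2}=2^r/\lambda$. This gives (b).

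For fixed $S$, the terms in (c) are independent and lie in $[0,1]$. By~\eqref{eq:rho}, each has expectation at most $\sum_{J\subseteq S}\rho^{r/2-|J|}\rho^{|J|}=2^r\rho^{r/2}$. Their sum thus has expectation $\mu\le2^r\lambda^{-7/2}$. By Chernoff's bound it exceeds $k$ with probability at most $(e\mu/k)^k\le\lambda^{-3k}$. There are at most $\lambda^{2k+1+o(1)}$ sets $S$, and (c) follows.

Now fix a typical transcript. It determines the drawn names and all probes. Since different indices are independent, its probability is $(2M)^{-t}\prod_ip_i$ for independent instances and $(2M)^{-t}\prod_ip_i'$ for planted ones. Here $p_i$ and $p'_i$ are the probabilities that the two cells of $i$ answer all draws and probes as recorded. We show that $p_i'\ge(1-\eta_i)p_i$ with $\eta_i\ge0$ and $\sum_i\eta_i=o(1)$. By (a), there are three cases.

\emph{Neither cell of $i$ is seen.} Let $\alpha$ and $\beta$ be the probabilities that the upper and the lower body, respectively, contain some probe. Both are at most $t\rho^r$. We have $p_i=(1-\alpha)(1-\beta)\ge1/2$ and $p_i'\ge1-\alpha-\beta=p_i-\alpha\beta$. Take $\eta_i=2t^2\rho^{2r}$. These terms sum to at most $2\lambda^{-8}$.

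\emph{Only the upper cell is seen.} Then $p_i$ is at most the probability of its recorded body. Condition a planted instance on this body, and suppose that $h_i$ probes lie in it. If each of them has fewer than $r/2$ elements in $T_i$, the upper cell answers as recorded. So does the lower cell, because $T_i\subseteq H_i$ then contains no probe. As $T_i$ is a random $m$-subset of $H_i$, a given probe has $r/2$ or more elements in it with probability at most $(r^2m/s)^{r/2}\le\lambda^{2-k/2}$. Take $\eta_i=h_i\lambda^{2-k/2}$. By (b), these terms sum to at most $(2k+1)/\lambda$.

\emph{Only the lower cell is seen.} Then $p_i$ is at most the probability of the recorded $T_i$. Condition a planted instance on $T_i$. We need that the upper cell is active at no probe $I$. This is automatic if $|I\cap T_i|\ge r/2$. Otherwise let $S_I$ consist of the first $r$ elements of $I$. The set $H_i-T_i$ is a random $(s-m)$-subset of $V-T_i$, and $(s-m)/(n-m)\le\rho$. So the upper body contains $S_I$ with probability at most $\rho^{r-|S_I\cap T_i|}=\rho^{r/2}\xi(S_I,T_i)$. Let $\eta_i$ be the sum of these bounds over the probes. By (a) and (c), these terms sum to at most $kt\rho^{r/2}=k\lambda^{-7/2}$.

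Hence every typical transcript is at least $1-o(1)$ times as likely for planted instances as for independent ones, uniformly in the transcript. Summing over the accepting typical transcripts proves the lemma. \eop

\begin{theorem}\label{thm:lower}
For every $\delta>0$ there is a constant $c$ such that, for infinitely many $\Nh$, every $\frac15$-tester makes more than $\Nh^{1/4-\delta}$ queries in the worst case. This holds even if $|U|\le(\log_2 N)^c$ and the list is promised to be complete and lexicographic with respect to a known order of $U$.
\end{theorem}
\pf Choose $k$ with $(k/2-4)/(2k+2)>1/4-\delta$, and let $c=2k+1$. Then $|U|\le3r^c\le m^c\le(\log_2N)^c$. Suppose that, for some large $r$, a tester makes at most $\Nh^{1/4-\delta}\le t/\lambda$ queries. We simulate it by draws and probes.

Assume that the instance is separated. We compute $f(A)$ by a scan with at most $|U|$ probes; by Lemma~\ref{lem:ticket} they are not too large. To obtain a random member, we pick a uniformly random ticket and decode it, which takes at most two draws. With at most $|U|+1$ probes we check whether it describes a member and is the proper ticket of that member. If so, we return the member, and otherwise we try again. Each trial returns each member with probability exactly $1/\Nh$. So the result is uniform, and by Lemma~\ref{lem:far} the expected number of trials is at most three.

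The expected total number of draws and probes is $O(|U|\,t/\lambda)=o(t)$. We abort and reject if the number would exceed $t$ or if a probe would be too large. On a separated instance this has probability $o(1)$, and instances of both kinds are separated with probability $1-o(1)$. By Lemmas~\ref{lem:scan}--\ref{lem:far}, the simulation accepts independent instances with probability at least $2/3-o(1)$, and planted instances with probability at most $1/3+o(1)$. This contradicts Lemma~\ref{lem:alike}. \eop

We turn to the upper bound. From here on, $\Y$ is an arbitrary coherent list. For a member $X$ let
\[ X^*=\{x\in U: f(X+x)=X\}. \]
In the language of~\cite{CM}, these are the alternatives to which $X$ is insensitive. The algorithm of~\cite{CM} computes $X^*$ for all members; we will need it for only a few. By (outcast),
\begin{equation}\label{eq:star}
f(A)=X\quad\text{implies}\quad X\subseteq A\subseteq X^*.
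\end{equation}

We call $X$ \emph{regular} if $f(X^*)=X$ and, for every $x\in X$, the member $Z=f(X^*-x)$ satisfies $X-x\subseteq Z$ and $Z^*=X^*-x$. The \emph{route} of a regular member $X$ is the following sequence of menus. Start with $R=U$, and as long as $f(R)\not\subseteq X^*$, delete from $R$ the first element of $f(R)-X^*$ in some fixed order of $U$. The last menu satisfies $f(R)\subseteq X^*\subseteq R$. So $f(R)=X$ by (outcast), and $R=X^*$ by~\eqref{eq:star}. We call $X$ \emph{good} if it is regular and $R=f(R)^*$ for every $R$ on its route.

\begin{lemma}\label{lem:good}
With $O(|U|^2)$ queries one can decide whether a given member is good, and find a violation if it is not.
\end{lemma}
\pf The definitions can be checked with $O(|U|^2)$ queries. Suppose that $X$ is not regular. If $f(X^*)\ne X$, then by (outcast) there is a $z\in f(X^*)-X$, and $(X+z,X^*)$ is a violation. Otherwise the condition fails for some $x\in X$ and $Z=f(X^*-x)$. If $X-x\not\subseteq Z$, then $(X^*-x,X^*)$ is a violation. In the remaining case, \eqref{eq:star} gives a $z\in Z^*$ outside $X^*-x$. We claim that $z\in f(X^*+z)$. This is clear for $z=x$. If $z\ne x$ and $z\notin f(X^*+z)$, then $f(X^*+z)=X$ by (outcast), and $z\in X^*$ by~\eqref{eq:star}, a contradiction. So $(Z+z,X^*+z)$ is a violation.

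Suppose that $X$ is regular but not good. By~\eqref{eq:star}, $U=f(U)^*$. So the first offending menu on the route has a predecessor $R$. Then $f(R)$ is not regular, and we apply the above to it. \eop

A \emph{conflict} is a pair $(X,Y)$ of good members, possibly equal, for which there are a menu $R$ on the route of $X$ and a $y\in f(R)$ with $Y\subseteq R$ and $y\in Y^*-Y$. Then $(Y+y,R)$ is a violation. We next show that conflicts are the only obstacle to keeping good members.

\begin{lemma}\label{lem:repair}
Let $\mathcal G$ be a set of good members that contains no conflict. Then some substitutable list chooses $f(A)$ from every menu $A$ with $f(A)\in\mathcal G$.
\end{lemma}
\pf Let $\mathcal R$ be the set of menus on the routes of the members of $\mathcal G$, and define
\[ g(A)=A\cap\bigcup\{f(R): R\in\mathcal R,\ A\subseteq R\}. \]
Clearly $A\subseteq B$ implies $g(B)\cap A\subseteq g(A)$. Let $f(A)=Y\in\mathcal G$. Then $A\subseteq Y^*\in\mathcal R$, and so $Y\subseteq g(A)$. An element of $g(A)-Y$ would give a conflict with second component $Y$. Hence $g(A)=Y$.

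We still have to induce $g$ by a list. Let $\varphi(A)$ be the number of pairs $(R,x)$ with $R\in\mathcal R$, $x\in f(R)$ and $A\not\subseteq R-x$. Every pair counted for a subset of $A$ is counted for $A$. Given a pair counted for $A$, follow a route from $U$ to $R$ and then delete $x$. The first element of $A$ deleted on this way lies in $g(A)$, so the pair is counted for $g(A)$. Thus $\varphi(g(A))=\varphi(A)$. If $Z\subseteq A$ misses some $x\in g(A)$, take $R\in\mathcal R$ with $A\subseteq R$ and $x\in f(R)$. This pair is counted for $A$ but not for $Z$, so $\varphi(Z)<\varphi(A)$.

Order all subsets of $U$ by decreasing $\varphi$, breaking ties in favour of smaller sets. The first subset of $A$ in this order is $g(A)$. Deleting the sets that are never chosen gives the required list. \eop

\begin{lemma}\label{lem:hub}
If $(X,Y)$ is a conflict by virtue of $R$ and $y$, then there is an irregular member $Z$ with $Y\subseteq Z^*\subseteq R$.
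\end{lemma}
\pf We maintain a member $Z$ with $y\in Z$ and $Y\subseteq Z^*\subseteq R$. Since $X$ is good, we can start with $Z=f(R)$. Suppose that $Z$ is regular. If $Z\subseteq Y+y$, then (outcast), applied to $Z^*$, gives $f(Y+y)=Z$. This is impossible, because $f(Y+y)=Y$ and $y\notin Y$. So there is an $x\in Z$ outside $Y+y$, and we replace $Z$ by $f(Z^*-x)$. By regularity, the invariant is preserved and $Z^*$ shrinks. Hence we eventually reach an irregular member. \eop

For each conflict fix such $R$, $y$ and $Z$, and call $(Z,y)$ its \emph{label}. If $(X,Y)$ and $(X',Y')$ have the same label, then $(X,Y')$ is a conflict too, since $Y'\subseteq Z^*\subseteq R$. So either irregular members are frequent, or the conflicts fall into few classes within which the components can be combined freely. The algorithm in Figure~\ref{fig:test} covers both cases.

\begin{figure}[t]
\hrule\medskip
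\begin{tabbing}
\quad\=\quad\=\kill
\textbf{1. Sampling}\\
\>$q:=\lceil256\,(|U|\Nh/\eps^2)^{1/3}\rceil$; draw two samples $\mathcal S_1,\mathcal S_2$ of $q$ random members each;\\
\>\textbf{for all} $X\in\mathcal S_1\cup\mathcal S_2$ \textbf{do}\\
\>\>\textbf{if} $X$ is not good \textbf{then return} a violation;\\
\>\>store $X^*$ and the pairs $(R,f(R))$ along the route of $X$;\\[1ex]
\textbf{2. Looking for a conflict}\\
\>\textbf{for all} $X\in\mathcal S_1$ and $Y\in\mathcal S_2$ \textbf{do}\\
\>\>\textbf{if} $(X,Y)$ is a conflict \textbf{then return} a violation;\\[1ex]
\textbf{3. Acceptance}\\
\>\textbf{return} ACCEPT
\end{tabbing}
\hrule
\caption{An $\eps$-tester for substitutability}\label{fig:test}
\end{figure}

\begin{theorem}\label{thm:upper}
For $1/\Nh\le\eps<1$, the algorithm in Figure~\ref{fig:test} is an $\eps$-tester for coherent lists. It makes $O(|U|^{7/3}N^{1/3}\eps^{-2/3})$ queries and rejects only by exhibiting a violation.
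\end{theorem}
\pf The first phase makes $O(|U|^2q)$ queries by Lemma~\ref{lem:good}, and the second makes none. Let $\Y$ be $\eps$-far, and note that $\eps q\ge256$. If at least $2N/q$ members are not good, the first phase finds one with probability at least $1-e^{-2}$. So assume that there are fewer. Then their number is below $\eps N/2$, and the number $h$ of labels is at most $2|U|N/q$.

Take a maximal family of conflicts, no two of which share a member, and let $\nu$ be its size. Lemma~\ref{lem:repair} applies to the good members outside the family. Hence $2\nu+\eps N/2>\eps N$, that is, $\nu>\eps N/4$. Split the family into groups of $a=\lceil\nu/(2h)\rceil$ conflicts with equal labels, discarding at most $a-1$ conflicts per label. The number $G$ of groups satisfies $Ga\ge\nu/2\ge\eps N/8$.

A group is \emph{hit} if $\mathcal S_1$ contains one of its first components. While fewer than $G/2$ groups are hit, each further random member hits a new group with probability at least $\eps/16$. By Chernoff's bound, at least $\min(G/2,\eps q/32)$ groups are hit with probability at least $1-e^{-\eps q/128}\ge1-e^{-2}$. Since $a/N\ge\eps/(8h)$, the second components of these groups then form a fraction of at least
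\[ \frac aN\min\Bigl(\frac G2,\frac{\eps q}{32}\Bigr)\ \ge\ \min\Bigl(\frac\eps{16},\frac{\eps^2q^2}{512\,|U|N}\Bigr)\ \ge\ \frac2q \]
of all members. So $\mathcal S_2$ contains one of them with probability at least $1-e^{-2}$, and in this case the second phase finds a conflict. Finally, $1-2e^{-2}>2/3$. \eop

Theorems~\ref{thm:lower} and~\ref{thm:upper} combine as follows.

\begin{corollary}
Let $\delta>0$, and let $c$ be large enough in terms of $\delta$. On coherent lists with $|U|\le(\log_2N)^c$, there is a $\frac15$-tester with $O(N^{1/3+\delta})$ queries, and there is none with $O(N^{1/4-\delta})$ queries.
\end{corollary}

\noindent\textbf{Remarks.}
Access by samples and queries, with distance relative to $N$, is modelled on the relative-error testing of Chen et al.~\cite{CDH}. Their monotonicity tester checks completeness with $O(\log N/\eps)$ queries, distance being measured by symmetric difference. Theorem~\ref{thm:lower} shows that substitutability is exponentially harder than this necessary condition.

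Matchings of violated pairs are used as in Fischer et al.~\cite{FLN}. Hiding many comparable pairs from a sample goes back to the distribution-free lower bound of Halevy and Kushilevitz~\cite{HK}. In our setting the distribution is dictated by the list, and every set that helps to hide a pair adds to $N$. The comparison of transcripts in Lemma~\ref{lem:alike} is Patarin's method~\cite{Pat}. The balancing that gives the exponent $1/3$ is due to Yoshida~\cite{Yos}, who tests monotonicity on a known acyclic digraph and proves a matching lower bound for non-adaptive testers of real-valued functions. Here no graph is given, and Lemmas~\ref{lem:good}--\ref{lem:hub} take its place. Routes and the function $g$ are adapted from the decomposition of Aizerman and Malishevski~\cite{AM} and from Koshevoy's correspondence with convex geometries~\cite{Kos}.

The lower bound does not rest on counting a member as changed because of a single menu. In a complete lexicographic list, $X$ is chosen from all menus between $X$ and $X^*$. If a substitutable list chooses $X$ from more than half of them, it rejects each element of $X^*-X$ from one of them, and hence from $X^*$. By (outcast) it then chooses $X$ from all of them. So in each pair of Lemma~\ref{lem:far}, one member loses at least half of its menus. We make no claim about the number of insertions and deletions needed to repair the list.

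Theorem~\ref{thm:lower} also covers algorithms that compare members or walk down the list. In the hard lists, comparisons need no query, and the successor of a member $X$ with last element $x$ is the choice from $X-x$ together with all alternatives after $x$. The proof does not cover algorithms that can ask for the $j$-th member or for the position of a member. This case remains open, as does the gap between the exponents $1/4$ and $1/3$.

\end{document}
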